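# Fixed-parameter sampling and free-energy of low-rank Ising models using integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an Ising model on $n$ spins, whose interaction matrix has rank $d$ and entries of size at most $\beta d/n$, can be sampled and its log-partition function computed to error $\varepsilon$ in time $(\beta d+\log(n/\varepsilon))^{O(d)}\mathrm{poly}(n)$. The previous bound was $n^{O(d)}$. Under the randomized Exponential Time Hypothesis our bound is optimal up to the constant in the exponent, and $n^{o(d)}$ time is impossible if only the operator norm is bounded. For Hopfield networks at any fixed temperature, the number of arbitrary patterns that can be handled in polynomial time rises from $O(1)$ to $O(\log n/\log\log n)$.

## 1 Introduction

Many probabilistic models couple a large number of binary variables through a few shared features. A Hopfield network couples its neurons through stored patterns [11], and a Bayesian clustering model couples its labels through an unknown centre. Each is an Ising model whose interaction matrix has small rank $d$. Inference requires samples from the Gibbs measure, and likelihood computations require its log-partition function (free-energy).

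Existing methods pay heavily for the rank. Glauber dynamics mixes rapidly when the spectrum lies in an interval of length less than one [8], but a single larger eigenvalue can make it exponentially slow, and the general problem is NP-hard beyond that threshold [9]. Mean-field methods work at low temperature [14], but even at rank $d$ their guarantee is an error of order $d\log n$ in the free-energy [7]. The closest work is that of Koehler, Lee and Risteski [16]. They sample models with $d$ bounded outlying eigenvalues in time $n^{O(d)}$, which gave the first polynomial-time sampler for Hopfield networks with a fixed number of patterns. To our knowledge this is still the best bound for arbitrary patterns. It leaves open whether the rank must appear in the exponent of $n$. The zero-temperature problem suggests that it must: maximizing the Euclidean norm over a $d$-dimensional zonotope was recently shown to be intractable in the parameter $d$ [6].

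The factor $n^{O(d)}$ has a simple origin. Gaussian linearization [12] turns the partition function into a $d$-dimensional integral whose peaks can be as narrow as $n^{-1/2}$, and the algorithm of [16] uses a grid of that spacing. We evaluate the integral without locating its peaks. When the interactions have the usual mean-field size, the *logarithm* of the integrand is close to a polynomial $P$ whose degree is logarithmic in $n$. We then integrate the powers of $P$ by a recurrence whose number of states does not grow with the power.

This paper makes two contributions: (1) a fixed-parameter algorithm for low-rank models, with eigenvalues of either sign and arbitrary external fields, together with an extension to weak full-rank interactions (Theorems 1 and 2); and (2) lower bounds showing that the running time is optimal and that the hypothesis on the entries cannot be replaced by a spectral one (Theorems 3 and 4). Section 2 states these results, Section 3 applies them, and Section 4 discusses their scope. All proofs are in the supplement.

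## 2 Theoretical Framework

### 2.1 Low-rank Hamiltonians and free-energy

A symmetric $J\in\mathbb R^{n\times n}$ and a field $h\in\mathbb R^n$ define the Gibbs measure
$$\mu(x)=\frac1Z\exp\Big(\tfrac12x^TJx+h\cdot x\Big),\qquad x\in\{\pm1\}^n .$$
For $d\ge1$ and $\beta\ge1$, we call $J$ **$(d,\beta)$-diffuse** if
$$\operatorname{rank}J\le d\qquad\text{and}\qquad |J_{ij}|\le \beta d/n\quad\text{for all }i,j.$$
This is the scaling of a Hopfield network with $d$ patterns at inverse temperature $\beta$.

An algorithm **solves the model to error $\varepsilon$** if it computes $\log Z$ within $\pm\varepsilon$ and draws a sample within total variation distance $\varepsilon$ of $\mu$. Inputs are rational, of total length $L\ge n$, and $0<\varepsilon\le1/2$. All constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

### 2.2 Integral Representation: Free-energy in $d$ Dimensions

A diffuse matrix can be factored as $J=(BB^T-CC^T)/n$. Here $B$ and $C$ have $d$ columns in total, and their rows $b_i,c_i$ have norm at most $\kappa=2\sqrt{\beta d^3}$ (see Section A.3). Put
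$$\ell_i(t)=\log\frac{\cosh(h_i+t)}{\cosh h_i},\qquad \Phi(z,u)=\frac{u\cdot u-z\cdot z}{2}+\frac1n\sum_i\ell_i(b_i\cdot z+c_i\cdot u).$$
Dot products are bilinear, so $e^{n\Phi}$ extends to an entire function.

Each coordinate of $B^Tx$ and $C^Tx$ can be linearized using
$$e^{a^2/2n}=\sqrt{\tfrac n{2\pi}}\int e^{-nz^2/2+az}\,dz,\qquad e^{-a^2/2n}=\sqrt{\tfrac n{2\pi}}\int e^{n(y+\mathrm ig)^2/2+a(y+\mathrm ig)}\,dg,$$
where $y$ is any real number. Summing over $x$ gives
$$Z=\Big(\frac n{2\pi}\Big)^{d/2}\Big(\prod_i2\cosh h_i\Big)I_*,\qquad I_*=\iint e^{n\Phi(z,\,y(z)+\mathrm ig)}\,dg\,dz. \tag{1}$$
We take $y(z)$ to be the real minimizer of the strongly convex function $\Phi(z,\cdot)$, which limits the cancellation in (1). Centring the negative part by such a tilt is an idea of [16]. If $J\succeq0$, the variables $u,y,g$ are absent.

### 2.3 Moment Algorithm and Running Time Guarantees

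Write $Q_s=[-s,s]^d$. The parameters $n_0,D,M,K$ below are specified in the proofs.

> **Algorithm 1: Free-energy of a diffuse model**
>
> 1. Factor $J$ as above. Set $R=4\kappa$ and $\sigma=1/(10\kappa d)$.
> 2. If $n<n_0$, expand the Boltzmann weight directly in a Taylor series and stop.
> 3. Define $f(z,g)=n\Phi(Rz,\ y(Rz)+\mathrm i\sigma g)$ on $Q_4$.
> 4. Integrate $e^f$ with Algorithm 2, undo the rescaling, and return $\log Z$ from (1).

> **Algorithm 2: Integration procedure**
>
> 1. Interpolate $f$ on a Chebyshev grid in $Q_4$ by a polynomial $P$ of degree at most $D$.
> 2. Choose an even $M>D$ and put $G(z)=\sum_j(z_j/2)^M$.
> 3. For $k=0,\dots,K$, compute $\int z^\alpha P^ke^{-G}$ for all $|\alpha|\le(d+1)M$ by the recurrence of Lemma 6.
> 4. Return $\sum_{k\le K}\frac1{k!}\int P^ke^{-G}$.

The number of terms $K$ grows linearly with $n$, so expanding $P^K$ would again cost $n^{O(d)}$. The weight $e^{-G}$ avoids this. Since $\partial_jG$ is a multiple of $z_j^{M-1}$, integration by parts removes any high power of $z_j$.

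**Theorem 1 (Fixed-parameter algorithm).** *Every model with a $(d,\beta)$-diffuse interaction matrix and an arbitrary field can be solved to error $\varepsilon$ in time*
$$\big(\beta d+\log(n/\varepsilon)\big)^{O(d)}\,\mathrm{poly}(L).$$
*The computation of $\log Z$ is deterministic.*

Since $t^k\le k!\,e^t$ for $t\ge0$, this time is at most $(2\beta d)^{O(d)}\mathrm{poly}(L/\varepsilon)$.

**Theorem 2 (Weak full-rank interactions).** *Suppose $J$ is given as $J_0+J_1$, where $J_1\succeq0$ is $(d,\beta)$-diffuse and $\sum_{j\ne i}|(J_0)_{ij}|\le1-\delta$ for all $i$, with $0<\delta<1$. For any field, a randomized algorithm solves the model to error $\varepsilon$ in time $(\beta d/\delta+\log(n/\varepsilon))^{O(d)}\mathrm{poly}(L/\varepsilon)$. Its estimate of $\log Z$ is correct with probability at least $1-\varepsilon$.*

### 2.4 Matching Lower Bounds

Call an algorithm a **weak solver** if it does at least one of the following:

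- it estimates $\log Z$ within $\pm1$ with probability at least $2/3$;
- it samples within total variation distance $1/4$ of $\mu$.

Both theorems below assume the randomized Exponential Time Hypothesis (ETH).

**Theorem 3 (Optimality at fixed temperature).** *Consider $(d,3)$-diffuse models with $0\preceq J\preceq3I$ and $h=0$.*

1. *They have no weak solver running in time $(d+\log n)^{o(d)}\mathrm{poly}(L)$.*
2. *If $d_*(n)\log\log n/\log n\to\infty$, those with $d\le d_*(n)$ have no polynomial-time weak solver.*

**Theorem 4 (A spectral bound does not suffice).** *Fix $0<\gamma\le1$. Models with $\operatorname{rank}J\le d$, $0\preceq J\preceq(1+\gamma)I$ and arbitrary fields have no weak solver running in time $F(d)L^{o(d)}$, for any computable $F$.*

The hard instances have $L=\mathrm{poly}(n)$. Thus the exponent in [16] is optimal under its hypotheses, even just above the mixing threshold. For diffuse models with fixed $\beta\ge3$, polynomial time extends exactly to rank $\Theta(\log n/\log\log n)$.

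## 3 Application: Associative Memory and Bayesian Clustering

### 3.1 Hopfield Networks

Patterns $\xi^1,\dots,\xi^d\in[-1,1]^n$ give the matrix $J=\frac\beta n\sum_a\xi^a(\xi^a)^T$, which is $(d,\max(1,\beta))$-diffuse. Theorem 1 runs in time $\mathrm{poly}(L/\varepsilon)$ whenever $d=O(\log n/\log\log n)$ and $\beta\le(\log n)^{O(1)}$. The patterns need not be random or nearly orthogonal.

This number of patterns is optimal already at $\beta=9$. The instances in the proof of Theorem 3 have $J_{ij}=4a_i\cdot a_j/M$, with $\|a_i\|_1\le2$ and $n\le0.51\,dM$. Take a Hadamard matrix $H$ of order $d'\in[d,2d)$ and pad each $a_i$ with zeros. The vectors $Ha_i/2$ lie in $[-1,1]^{d'}$, and $J$ is their Gram matrix multiplied by $16/(Md')<9/n$. Scaling these vectors down gives the claim.

### 3.2 Posterior of a Gaussian Mixture

Suppose we observe $Y_i=x_i\theta+\zeta_i\in\mathbb R^d$, with uniform labels $x_i\in\{\pm1\}$, standard Gaussian noise $\zeta_i$, and prior $\theta\sim N(0,s^2I)$. Integrating out $\theta$ shows that the posterior of $x$ is an Ising model with
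$$J_{ij}=\frac{Y_i\cdot Y_j}{n+s^{-2}}.$$
Theorem 1 applies with $\beta d=\max(d,\max_i\|Y_i\|^2)$. For bounded $s$, this is $O(d+\log n)$ with high probability. Posterior samples and the log marginal likelihood can then be computed in time $(d+\log(n/\varepsilon))^{O(d)}\mathrm{poly}(L)$.

## 4 Discussion

**Role of the entrywise bound.** For $J\succeq0$, a bound on $\|J\|$ controls two derivatives of $\Phi$. A bound on the entries makes $\Phi$ analytic in a strip whose width does not depend on $n$. Theorem 4 exploits the difference: many weak spins bring the system close to criticality, and a few stronger spins then interact as if the temperature were very low.

**Relation to symbolic integration.** Reducing a family of integrals to finitely many by integration by parts is classical [5]. It also underlies holonomic methods for normalizing constants [20] and volumes [17]. Our addition is the auxiliary weight $e^{-G}$, used together with a low-degree approximation of the exponent. This makes the recurrence explicit and singly exponential in size, with no genericity assumption on $P$.

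**Limitations.** We have not optimized the constants in the exponents, and the algorithm uses high-precision arithmetic. The lower bound in Section 3.1 uses real patterns. Theorem 2 assumes a row-sum bound on $J_0$, whereas [16] allows a spectral bound.

**Future directions.** It remains to decide whether patterns restricted to $\{\pm1\}^n$ admit time $2^{O(d)}\mathrm{poly}(n)$ at fixed temperature.

## Methods

We use the following known results.

**(M1) Polynomial approximation** [21]. Suppose a function is holomorphic and bounded by $A$ inside the Bernstein ellipse of parameter $\varrho>1$. Its degree-$p$ Chebyshev interpolant has error at most $4A\varrho^{-p}/(\varrho-1)$ on $[-1,1]$. This ellipse lies within distance $\varrho-1$ of $[-1,1]$. The interpolation operator has norm at most $p+1$ in the supremum norm. We also use Bernstein's growth inequality: a complex polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^D$ for real $|t|\ge1$.

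**(M2) Barycentric spanners** [1]. Given finitely many rational vectors, one can select in polynomial time a basis of their span in which each of them has coefficients in $[-2,2]$.

**(M3) Weak interactions.** Let $J_0$ be as in Theorem 2. Its partition function $Z_0(h)$ is nonzero whenever $|\operatorname{Im}h_i|\le\delta^2/10$ for all $i$ [2]. For real $h$, path coupling [3] and self-reducibility [15] estimate $\log Z_0(h)$ within $\pm\eta$, with failure probability $\zeta$, in time $\mathrm{poly}(L,1/\delta,1/\eta,\log(1/\zeta))$.

**(M4) Consequences of randomized ETH.** For some $c_0>0$, no bounded-error algorithm decides 3-colourability of $\nu$-vertex graphs in time $O(2^{c_0\nu})$ [10, 13]. No such algorithm decides $k$-Clique on $q$ vertices in time $F(k)q^{o(k)}$ for a computable $F$ [4].

## A Supplementary Information

### A.1 Notation

| Symbol | Description |
|---|---|
| $n,d,\beta,L$ | Number of spins, rank bound, entry scale, input length |
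| $b_i,c_i,\kappa$ | Rows of the factors of $J$, and a bound on their norms |
| $\ell(t)$ | $\log\cosh t$ |
| $\Phi,\ y(z)$ | Potential and minimizer from Section 2.2 |
| $Q_s$ | The cube $[-s,s]^d$ |
| $\lVert\cdot\rVert$ | Euclidean norm or operator norm |

Other symbols are local to each proof. Irrational quantities are rounded. Changing every entry of $J$ and $h$ by at most $\zeta$ changes each log-weight, and hence $\log Z$, by at most $2n^2\zeta$. We always round the factors of $J$, which preserves the rank bound and, where relevant, positive semidefiniteness.

### A.2 Theorem and Lemma Statements for Algorithms 1 and 2

**Theorem 5 (Integration).** *Let $A\ge1$ and $0<\rho,\eta\le1$. Suppose $f$ is holomorphic, with $|f|\le A$, on the points of $\mathbb C^d$ within distance $\rho$ of $Q_4$. Algorithm 2 returns a number $I$ with*
$$\Big|I-\int_{Q_1}e^f\Big|\le\eta\int_{Q_1}|e^f|+2\int_{Q_4\setminus Q_1}|e^f|.$$
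*It uses the values of $f$ at $N\le(d/\rho+\log(2A/\eta))^{O(d)}$ real points, each to accuracy $\eta/(32N)$. Its remaining running time is $(d/\rho+\log(2A/\eta))^{O(d)}\mathrm{poly}(A)$.*

**Proof structure.** Theorems 1 and 2 follow from Theorem 5, which rests on Lemma 6. Lemma 7 handles the negative eigenvalues in Theorem 1. Lemma 8 supplies the gadget for Theorem 3.

**Lemma 6 (Moment recurrence).** *Let $M\ge2$ be even and $G(z)=\sum_j(z_j/2)^M$. Let $P$ have total degree at most $M$ and complex dyadic coefficients of at most $b$ bits. The integrals $\int_{\mathbb R^d}P^ke^{-G}$, for $0\le k\le K$, can be computed within $2^{-t}$ in time $(dM)^{O(d)}\mathrm{poly}(K,b,t)$.*

**Lemma 7 (Analytic minimizer).** *The function $y$ extends holomorphically to $\{\|\operatorname{Im}z\|<1/(64\kappa^5)\}$. On this set, $\|y(z)-y(\operatorname{Re}z)\|\le1/(16\kappa^3)$.*

The next lemma is a one-sided version of the product gate of [18].

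**Lemma 8 (Products from spins).** *Let $m$ be a positive multiple of $4$, and put $c_m=|\ell^{(m)}(0)|$. Then $c_m\ge1$. For real $t$ with $\sum_i|t_i|\le1/m$, there is $\vartheta\in[1/2,1]$ such that*
$$\sum_{s\in\{\pm1\}^m}s_1\cdots s_m\,\ell(s\cdot t)=-\vartheta\,2^mc_m\,t_1\cdots t_m .$$

### A.3 Supplementary Detailed Proofs

On the strip $|\operatorname{Im}t|\le\pi/4$ we have $|\tanh t|\le1$. Hence, on this strip and for every real $h_i$,
$$|\ell_i(t)|\le|t|,\qquad|\ell_i'|\le1,\qquad|\ell_i''|\le2,\qquad|\ell_i'''|\le4. \tag{2}$$

#### Proof of Theorem 1 (fixed-parameter algorithm)

**Step 1: factorization.** Apply (M2) to the rows of $J$. This gives a set $S$ of at most $d$ indices and a matrix $W$, with entries in $[-2,2]$, such that $J=WJ_{S,\cdot}$. By symmetry, $J=WJ_{S,S}W^T$.

The rows of $W$ have norm at most $2\sqrt d$, and $\|nJ_{S,S}\|\le\beta d^2$. Splitting $nJ_{S,S}$ into its positive and negative spectral parts gives $B$ and $C$ with row norms at most $\kappa$. Add zero columns if necessary.

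**Step 2: cancellation.** Put $\varphi(z)=\Phi(z,y(z))$. Let $X$ have independent $\pm1$ coordinates with means $\tanh(h_i+b_i\cdot z+c_i\cdot y(z))$. Stationarity of $y(z)$ says that $ny(z)=-\mathbb E\,C^TX$. Therefore
$$e^{n\Phi(z,y(z)+\mathrm ig)}=e^{n\varphi(z)-n\|g\|^2/2}\ \mathbb E\,e^{\mathrm ig\cdot C^T(X-\mathbb EX)}.$$
The integrand of (1) is thus bounded in modulus by the envelope $e^{n\varphi(z)-n\|g\|^2/2}$. Let $U$ be the integral of this envelope.

Averaging the last factor over $g\sim N(0,I/n)$ gives $\mathbb E\exp(-\|C^T(X-\mathbb EX)\|^2/2n)$. Since $\mathbb E\|C^T(X-\mathbb EX)\|^2\le n\kappa^2$, Jensen's inequality yields
$$I_*\ge e^{-\kappa^2/2}U. \tag{3}$$

**Step 3: tails.** The function $\varphi(z)+\|z\|^2/2$ is a minimum of $\kappa$-Lipschitz functions, so it is $\kappa$-Lipschitz. It follows that
$$-\|z\|^2-\kappa^2/2\le\varphi(z)-\varphi(0)\le-\|z\|^2/4+\kappa^2.$$
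For $\|z\|>R$ we have $\|z\|^2/4\ge\|z\|^2/8+R^2/8$. Comparing Gaussian integrals gives, for every $R>0$,
$$\frac{\int_{\|z\|>R}e^{n\varphi}}{\int e^{n\varphi}}\le3^d\exp\Big(\frac{3n\kappa^2}2-\frac{nR^2}8\Big). \tag{4}$$

Set
$$R=4\kappa,\qquad\sigma=\frac1{10\kappa d},\qquad\eta=\frac{\varepsilon e^{-\kappa^2/2}}{16},\qquad n_0=\frac2{\sigma^2}\log\frac{2\cdot3^d}\eta .$$
Outside the box $\|z\|_\infty\le R$, $\|g\|_\infty\le\sigma$, the envelope has mass at most
$$\big(3^de^{-n\kappa^2/2}+2d\,e^{-n\sigma^2/2}\big)U.$$
For $n\ge n_0$ this is at most $\eta U$.

**Step 4: the case $n\ge n_0$.** Take $f$ from Algorithm 1 and put $\rho=1/(128\kappa^5R)$. Lemma 7 applies within distance $\rho$ of $Q_4$. There the argument of each $\ell_i$ has imaginary part at most
$$\tfrac1{64}+\tfrac1{16}+5\kappa\sigma\sqrt d<\pi/4.$$
Also $\|y(z)\|\le\kappa$ for real $z$, by stationarity. So by (2), $f$ is holomorphic in this region and bounded by some $A=O(n\kappa^2d)$.

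The function $\Phi(z,\cdot)$ is $1$-strongly convex and $(1+\kappa^2)$-smooth. Gradient descent therefore evaluates $y$, and then $f$, to $t$ bits in time $\mathrm{poly}(L,\kappa,t)$.

Apply Theorem 5 and undo the rescaling. By Step 3 and (3), the result differs from $I_*$ by at most
$$\eta U+2\eta U+\eta U\le\varepsilon I_*/4.$$
Its real part gives $\log Z$ within $\varepsilon/2$, which leaves room for rounding. Since $1/\rho=O(\kappa^6)$ and $\log(2A/\eta)=O(\kappa^2+\log(n/\varepsilon))$, the running time is as claimed.

**Step 5: the case $n<n_0$.** Now let $X$ have independent coordinates with means $\tanh h_i$, and put $H=X^TJX/2$. Then
$$Z=\Big(\prod_i2\cosh h_i\Big)\mathbb Ee^H,\qquad |H|\le n\kappa^2/2.$$
Truncating the exponential at order $K=O(n\kappa^2+\log(1/\varepsilon))$ causes relative error at most $\varepsilon/4$.

The truncated expectation depends only on the moments of order at most $2K$ of the vector $\sum_iX_i(b_i,c_i)\in\mathbb R^d$. We obtain these by multiplying $n$ truncated moment generating series, in time $K^{O(d)}\mathrm{poly}(L)$. Since $n<n_0$, we have $K\le\mathrm{poly}(\beta d+\log(1/\varepsilon))$.

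**Step 6: sampling.** Fixing some spins replaces $J$ by a principal submatrix and changes the field. The submatrix is still $(d,\beta)$-diffuse. The conditional law of the next spin is therefore determined by two partition functions of the kind already treated. Compute their logarithms within $\varepsilon/(10n)$ and draw the spins in order. Each draw adds at most $\varepsilon/n$ to the total variation error. ∎

#### Proof of Theorem 2 (weak full-rank interactions)

Write $J_1=BB^T/n$ with $\|b_i\|\le\kappa$. Linearizing $J_1$ alone gives
$$Z=Z_0(h)\Big(\frac n{2\pi}\Big)^{d/2}\int e^{n\varphi},\qquad \varphi(z)=-\frac{z\cdot z}2+\frac1n\log\frac{Z_0(h+Bz)}{Z_0(h)}.$$
The second term of $\varphi$ is $\kappa$-Lipschitz on $\mathbb R^d$, so (4) holds. Some $R=O(\kappa+d+\log(1/\varepsilon))$, with $R\ge1$, makes its right side at most $\varepsilon/16$ for every $n$.

By (M3), $\varphi$ is holomorphic on the convex tube $\|\operatorname{Im}z\|<r$, where $r=\delta^2/(10\kappa)$. On a complex ball of radius $r$ about a real point $z_0$, the function
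$$\log Z_0(h+Bz)-\log Z_0(h+Bz_0)$$
has real part at most $n\kappa r\le n$. By the Borel–Carathéodory inequality, its modulus is at most $2n$ on the ball of radius $r/2$.

Theorem 5 therefore applies to $f(z)=n\varphi(Rz)$, with $\rho=r/(2R)$, $\eta=\varepsilon/16$ and $A=n\,\mathrm{poly}(\kappa,d,R)$. Obtain each of the $N$ required values from (M3), with failure probability $\varepsilon/N$. As in Step 4 above, this gives $\log Z$ within $\varepsilon$ in the stated time.

The hypotheses are preserved when spins are fixed, so Step 6 gives the sampler. ∎

#### Proof of Theorem 3 (optimality at fixed temperature)

Both lower bounds use the following observation. Let $V$ have rows $v_i\in\mathbb R^d$, and give $(x,g)$ the joint weight $\exp(-\|g\|^2/2+c\cdot g+x\cdot(Vg+h))$. Then $x$ follows the Ising model $(VV^T,\,h+Vc)$, and $g\mid x\sim N(V^Tx+c,I)$. The marginal weight of $g$ is
$$e^{-\|g\|^2/2+c\cdot g}\prod_i2\cosh(v_i\cdot g+h_i), \tag{5}$$
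and its integral is $(2\pi)^{d/2}e^{\|c\|^2/2}Z$. So a weak solver either estimates the integral of (5) or samples from it. We boost the success probability of estimates by taking medians. In the present proof $c=0$ and $h=0$.

**Step 1: a constraint problem.** We group vertices as in [19]. Given a graph on $\nu$ vertices, with $\nu$ large, let $q$ be the largest power of $3$ not exceeding $\sqrt\nu$. Split the vertices into $k=\lceil\nu/\log_3q\rceil$ groups of size $\log_3q$, adding isolated vertices if needed.

A colouring of a group is a value in $\{0,\dots,q-1\}$. Proper colourings are the assignments that avoid a list of at most $k^2q^2$ forbidden pairs, each of the form "group $j$ has value $s$ and group $l\ne j$ has value $t$". A value that is improper within its own group is forbidden together with every value of some other group.

**Step 2: a penalty on $k$ planes.** Put $d=2k$ and write $w=(w_1,\dots,w_k)$ with $w_j\in\mathbb R^2$. Let $\lambda_s$ be a unit linear form on $\mathbb R^2$ that vanishes on the line at angle $\pi s/q$. Define
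$$p_s=\prod_{s'\ne s}\lambda_{s'}^2,\qquad \Pi(w)=\sum_{(j,s;\,l,t)\text{ forbidden}}p_s(w_j)\,p_t(w_l).$$
Each summand is nonnegative and is a product of $m=4(q-1)$ unit linear forms.

Decode $w_j$ as the value $s$ that minimizes $|\lambda_s(w_j)|$. Put
$$\mathcal G=\{w:\ \tfrac12\le\|w_j\|\le8\text{ for all }j\},\qquad\delta=(2q)^{-m},\qquad N=7kq(16q)^{m/2}.$$
Let $\Gamma$ be the group, of order $N^k$, that rotates each plane by a multiple of $2\pi/N$. We need two facts.

(a) *If $w\in\mathcal G$ decodes to an improper colouring, then $\Pi(w)\ge\delta$.* In the summand of a violated pair, each linear factor has modulus at least $\frac12\sin\frac\pi{2q}\ge\frac1{2q}$.

(b) *If a proper colouring exists, every $\Gamma$-orbit in $\mathcal G$ contains a point with $\Pi\le\delta/4$.* Rotate each $w_j$ to within angle $\pi/N$ of the line of its value in that colouring. Every summand then contains a squared factor of size at most $(8\pi/N)^2$. Hence $\Pi\le k^2q^28^m(\pi/N)^2\le\delta/4$.

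**Step 3: realizing the penalty.** Put $\tau=1/(8m^2)$. For each summand $t_1(w)\cdots t_m(w)$ of $\Pi$ and each $s\in\{\pm1\}^m$, define an *atom*. It is the vector $a$ with $a\cdot w=\tau\sum_is_it_i(w)$, and it carries the sign $s_1\cdots s_m$. Each atom has norm at most $1$ and is supported on two planes.

Let $\Delta(w)$ be the signed sum of $\ell(a\cdot w)$ over all atoms. On $\mathcal G$ we have $\tau\sum_i|t_i(w)|\le1/m$. With $c_*=(2\tau)^mc_m$, Lemma 8 gives
$$-c_*\Pi\le\Delta\le-\tfrac12c_*\Pi\qquad\text{on }\mathcal G. \tag{6}$$

Put
$$K=\Big\lceil\frac{4(k\log N+6)}{(2\tau)^m\delta}\Big\rceil,$$
and let $M\ge200KN^22^mk^2q^2$ be any multiple of $N$. Model 0 has one spin for each vector $a_i$ in the following list, counted with multiplicity:

- in each plane, $M/N$ copies of each of $N$ equally spaced unit vectors;
- for each atom, $K$ copies of each of its $N^2$ images under the rotations of its two planes.

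Model 1 is obtained by adding $K$ copies of each positive atom and deleting $K$ copies of each negative atom. The deleted copies are present, because they come from the identity rotation.

In both models set $J_{ij}=4a_i\cdot a_j/M$. In each, at most $M/100$ vectors are not of the first kind. Therefore
$$kM\le n\le1.01kM,\qquad |J_{ij}|\le4/M<3d/n,\qquad \|J\|\le4\big(\tfrac12+\tfrac1{100}\big)<3.$$

Substitute $w=2g/\sqrt M$ in (5). Under model $b\in\{0,1\}$, the law $\pi_b$ of $w$ has density proportional to
$$\exp\Big(M\sum_j\chi(w_j)+E_b(w)\Big),\qquad \chi(v)=-\frac{\|v\|^2}8+\frac1N\sum_u\ell(u\cdot v),$$
where $u$ runs over the $N$ unit vectors. Each $E_b$ is $(M/100)$-Lipschitz, and $E_1=E_0+K\Delta$. The law $\pi_0$ is $\Gamma$-invariant.

**Step 4: both laws concentrate on $\mathcal G$.** We use $t^2/2-t^4/12\le\ell(t)\le\min(t^2/2,|t|)$. For $r=\|v\|$, this gives
$$\frac{r^2}8-\frac{r^4}{32}\le\chi(v)\le\min\Big(\frac{r^2}8,\ \frac r{\sqrt2}-\frac{r^2}8\Big).$$
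Condition on all planes except the $j$th, and subtract from $E_b$ its value at $w_j=0$. The conditional log-weight of $w_j$ is then:

- at least $0.079M$ on the annulus $1\le r\le\sqrt2$, which has area $\pi$;
- at most $0.037M$ for $r\le1/2$;
- at most $-Mr/4$ for $r\ge8$.

Hence $\pi_b(\mathcal G)\ge1-ke^{-M/25}\ge0.99$.

**Step 5: the gap.** Put $a_*=Kc_*\delta/4$, so that $a_*\ge k\log N+6$. Let $Y=\mathbb E_{\pi_0}[e^{K\Delta}\mid\mathcal G]$.

By (a) and (6), points that decode improperly contribute at most $e^{-2a_*}$ to $Y$. So $Y\le e^{-2a_*}$ if the graph is not 3-colourable. If it is 3-colourable, then (b), (6) and the invariance of $\pi_0$ give
$$Y\ge N^{-k}e^{-a_*}\ge e^{6-2a_*}.$$

If model $b$ has $n_b$ spins and partition function $Z_b$, then
$$\frac{2^{-n_1}Z_1}{2^{-n_0}Z_0}=Y\,\frac{\pi_0(\mathcal G)}{\pi_1(\mathcal G)}.$$
Estimates of both free-energies within $\pm1$ determine $\log Y$ within $\pm2.1$, which decides colourability.

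In the colourable case, a sample from $\pi_1$ decodes properly with probability at least $0.99(1-e^{-6})$. A sampler with error $1/4$ therefore finds a proper colouring with probability above $2/3$.

**Step 6: sizes.** We have $d=O(\nu/\log\nu)$. The smallest admissible $M$ gives $\log n=O(q\log q+\log k)=o(\nu)$. Time $(d+\log n)^{o(d)}\mathrm{poly}(n)$ is then $2^{o(\nu)}$, contradicting (M4). This proves part 1.

For part 2, fix $\zeta>0$ and increase $M$ so that $2^{\zeta\nu}\le n\le2^{2\zeta\nu}$ in both models. For large $\nu$ we then have $d\le d_*(n)$. A polynomial-time solver would decide colourability in time $2^{O(\zeta\nu)}$. For small enough $\zeta$ this contradicts (M4). ∎

#### Proof of Theorem 4 (a spectral bound does not suffice)

Take an instance of $k$-Clique on the vertices $\{0,\dots,q-1\}$, with $2\le k\le q$ and at least one edge. Put $d=k$.

**Step 1: a distance penalty.** We list directions $v\in\mathbb Z^k$, each with a set $A_v\subset\mathbb Z$:

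- $e_j$, with $A_v=\{0,\dots,q-1\}$;
- $qe_j+e_l$ for $j<l$, with $A_v=\{qs+t: s,t\text{ adjacent}\}$;
- $e_j-qe_l$ for $j<l$, with $A_v=\{s-qt: s,t\text{ adjacent}\}$.

Then $\sum_vvv^T=\Lambda I$, where $\Lambda=1+(k-1)(q^2+1)$. Define
$$\Pi(z)=\sum_v\operatorname{dist}(v\cdot z,A_v)^2.$$
This vanishes at every ordered clique.

Conversely, suppose $\Pi(z)<(4q)^{-2}$, and round $z$ to $s\in\{0,\dots,q-1\}^k$. The integer $qs_j+s_l$ is within $(q+2)/(4q)<1$ of the corresponding set $A_v$, so it belongs to that set. By uniqueness of base-$q$ digits, $s$ is a clique.

For $A=\{a_1<\dots<a_p\}$ we have
$$\frac{t^2-\operatorname{dist}(t,A)^2}2=\max_{a\in A}\Big(at-\frac{a^2}2\Big)=\text{affine}(t)+\sum_{i<p}\frac{a_{i+1}-a_i}2\Big|t-\frac{a_i+a_{i+1}}2\Big|. \tag{7}$$
Summing (7) over $v$, with $t=v\cdot z$, gives $(\Lambda\|z\|^2-\Pi(z))/2$.

**Step 2: the spins.** For a large absolute integer $C_0$, put
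$$T=C_0k^2q^4,\qquad\delta=\frac\gamma{Tkq^4},\qquad\lambda=\sqrt{T\Lambda/\delta},\qquad M=\lceil k\lambda^4q^4\rceil.$$
In (5), write $g=\lambda z$. We use two kinds of spins.

*Strong spins.* For each absolute-value term in the sum of (7), add a spin whose argument in (5) is
$$T\,\frac{a_{i+1}-a_i}2\Big(v\cdot z-\frac{a_i+a_{i+1}}2\Big).$$
Choose $c$ so that $c\cdot g$ is $T$ times the sum of the linear parts of the affine terms. There are at most $k^2q^2$ strong spins. Each $A_v$ has diameter at most $q^2$, so the squared norms of their rows in $V$ sum to at most
$$\frac{T^2q^4k\Lambda}{4\lambda^2}=\frac\gamma4 .$$

*Weak spins.* For each $j$, add $M$ spins with row $\sqrt{(1-\delta)/M}\,e_j$ and $h_i=0$.

Thus $\|J\|\le1-\delta+\gamma/4$, and $n=\mathrm{poly}(q/\gamma)$.

The Gaussian factor and the weak spins together contribute, up to an additive constant, the exponent
$$-\frac{\delta\|g\|^2}2-e(g)=-\frac{T\Lambda\|z\|^2}2-e(g),\qquad 0\le e(g)\le\frac{\sum_jg_j^4}{12M}.$$
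For the strong spins, use $e^{|t|}\le2\cosh t\le2e^{|t|}$. After division by an explicit constant, (5) becomes a weight $\omega(z)$ satisfying
$$\omega(z)\le2^{k^2q^2}e^{-T\Pi(z)/2}\ \text{ everywhere},\qquad \omega(z)\ge e^{-1-T\Pi(z)/2}\ \text{ for }\|z\|_\infty\le q.$$

**Step 3: the gap.** If $s$ is a clique, then $\Pi(z)\le\Lambda\|z-s\|^2$. Integrating over $\|z-s\|_\infty\le(T\Lambda)^{-1/2}$ gives
$$\int\omega\ge\omega_0:=e^{-1-k/2}(T\Lambda)^{-k/2}.$$

For any graph, the directions $e_j$ alone give $\int e^{-\Pi/2}\le(3q)^k$. Hence
$$\int_{\Pi\ge(4q)^{-2}}\omega\le2^{k^2q^2}(3q)^k\,e^{-(T-1)/(32q^2)}\le e^{-6}\omega_0,$$
provided $C_0$ is large enough.

If there is no clique, this region is all of $\mathbb R^k$. An estimate of $\log Z$ within $\pm1$ therefore decides the instance. If there is a clique, a sample of $z$ rounds to one with probability at least $1-e^{-6}$, so an approximate sampler also decides the instance. Since $d=k$ and $L=\mathrm{poly}(q/\gamma)$, the theorem follows from (M4). ∎

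#### Proof of Theorem 5 (integration)

**Step 1: interpolation.** Interpolate $f$ on $Q_4$ with degree $p$ in each variable, using $N=(p+1)^d$ Chebyshev points. Apply (M1) to one variable at a time, with $\varrho=1+\rho/4$. The error is at most
$$d(p+1)^{d-1}\,\frac{16A}\rho\,(1+\rho/4)^{-p}.$$
This is at most $\eta/32$ for some $p=O\big(\frac d\rho\log\frac{2dA}{\rho\eta}\big)$. Errors in the given values add at most $\eta/32$.

After rounding the coefficients to $\mathrm{poly}(p)$ bits, we obtain a polynomial $P$ of total degree at most $D=dp$ such that
$$|P-f|\le\eta/8\qquad\text{on }Q_4.$$

**Step 2: the weight.** Let $M$ be the least even integer with $2^{M-D}\ge32(A+d)/\eta$. We consider three regions.

On $Q_1$ we have $0\le G\le d2^{-M}\le\eta/32$. Hence $|e^{P-G}-e^f|\le\frac\eta2|e^f|$ there.

On $Q_4\setminus Q_1$ we have $|e^{P-G}|\le2|e^f|$.

Finally, suppose $s=\|z\|_\infty\ge4$. Bernstein's inequality on the line through $0$ and $z$ gives $|P(z)|\le(A+1)(s/2)^D$. On the other hand, $G(z)\ge2^{M-D}(s/2)^D$. So $|P|\le G/4$ and $G\ge2^M$ outside $Q_4$. Since $\int e^{-G/4}\le8^d$,
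$$\int_{\mathbb R^d\setminus Q_4}e^{2|P|-G}\le8^de^{-2^M/4}\le\frac{\eta e^{-A}}8. \tag{8}$$

**Step 3: the series.** We have $\sum_{k>K}|P|^k/k!\le2^{-K}e^{2|P|}$. By (8),
$$\int_{\mathbb R^d} e^{2|P|-G}\le2\cdot8^de^{2A+2}.$$
Take $K=\lceil5A+3d+7+\log_2(1/\eta)\rceil$. Truncating $e^P$ at order $K$ then changes $\int e^{P-G}$ by at most $\eta e^{-A}/8$.

Lemma 6 evaluates the truncated sum within a further $\eta e^{-A}/8$, in the stated time. Adding the errors and using $e^{-A}\le\int_{Q_1}|e^f|$ proves the theorem. ∎

#### Proof of Lemma 6 (moment recurrence)

For a polynomial $S$, write $\mathsf m_k[S]=\int SP^ke^{-G}$. This is linear in $S$. We tabulate $\mathsf m_k[z^\alpha]$ for $k\le K$ and $|\alpha|\le(d+1)M$.

For $k=0$, each entry is a product of one-dimensional integrals
$$\int_{\mathbb R}t^ae^{-(t/2)^M}dt=\begin{cases}\dfrac{2^{a+2}}M\,\Gamma\Big(\dfrac{a+1}M\Big)&a\text{ even},\\[4pt]0&a\text{ odd}.\end{cases}$$
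These can be computed in time polynomial in $dM$ and the number of digits required.

For $k\ge1$ there are two cases.

*Case 1: every $\alpha_j\le M-2$.* Use
$$\mathsf m_k[z^\alpha]=\mathsf m_{k-1}[z^\alpha P].$$
The polynomial on the right has degree at most $d(M-2)+M$, so all its monomials are in the table.

*Case 2: $z^\alpha=z_j^{M-1}z^{\alpha'}$ for some $j$.* We have $\int\partial_j(z^{\alpha'}P^ke^{-G})=0$ and $\partial_jG=M2^{-M}z_j^{M-1}$. Therefore
$$\mathsf m_k[z^\alpha]=\frac{2^M}M\Big(\mathsf m_k[\partial_jz^{\alpha'}]+k\,\mathsf m_{k-1}[z^{\alpha'}\partial_jP]\Big).$$
The first polynomial on the right is zero or has degree $|\alpha|-M$. The second has degree at most $|\alpha|$.

The table can thus be filled in increasing order of $k$ and, for each $k$, in increasing order of $|\alpha|$. This takes $(K+1)(dM)^{O(d)}$ arithmetic operations.

It remains to bound the precision. In either rule, the moduli of the coefficients sum to at most $2^{O(b+dM+\log(K+1))}$. A chain of dependencies has length at most $K(d+2)$, because each step either lowers $k$ or lowers the degree by $M$. Magnitudes and rounding errors therefore grow by a factor of at most $2^{\mathrm{poly}(K,b,d,M)}$. Fixed-point arithmetic with $\mathrm{poly}(K,b,d,M,t)$ bits suffices. ∎

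#### Proof of Lemma 7 (analytic minimizer)

Put $s=1/(16\kappa^3)$ and $r=1/(64\kappa^5)$. Fix a real $z_0$. Let $y_0=y(z_0)$ and $H=\nabla_u^2\Phi(z_0,y_0)$, so that $H\succeq I$.

For complex $z$ with $\|z-z_0\|<r$, consider the map
$$T_z(u)=u-H^{-1}\nabla_u\Phi(z,u)$$
on the complex ball $\|u-y_0\|\le s$. The argument of each $\ell_i$ moves by at most $2\kappa s\le1/8$ from its real value at $(z_0,y_0)$. By (2),
$$\|DT_z(u)\|\le4\kappa^2\cdot2\kappa s=\tfrac12,\qquad\|T_z(y_0)-y_0\|\le2\kappa^2r=\tfrac s2.$$
So $T_z$ is a contraction of the ball into itself.

Its fixed point is the uniform limit of the iterates started at $y_0$, and hence is holomorphic in $z$. For real $z$ the iterates are real, so the fixed point is $y(z)$. The extensions from two centres agree at the real points of their overlap, and therefore on the whole overlap. Taking $z_0=\operatorname{Re}z$ gives the stated bound. ∎

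#### Proof of Lemma 8 (products from spins)

By the fundamental theorem of calculus in each coordinate, the signed sum equals
$$t_1\cdots t_m\int_{[-1,1]^m}\ell^{(m)}(u\cdot t)\,du.$$
Differentiate the partial fraction expansion of $\tanh$. Since $4$ divides $m$,
$$\ell^{(m)}(\xi)=-(m-1)!\sum_{y\in\pi(\mathbb Z+1/2)}y^{-m}\,(1+\mathrm i\xi/y)^{-m}.$$
Setting $\xi=0$ gives $c_m\ge2(m-1)!\,(2/\pi)^m\ge1$.

For real $|\xi|\le1/m$, each factor $(1+\mathrm i\xi/y)^{-m}$ has modulus in $[0.95,1]$ and argument at most $2/\pi$ in absolute value. Its real part therefore lies in $[1/2,1]$. Hence $-c_m\le\ell^{(m)}(\xi)\le-c_m/2$, and substituting this into the integral proves the lemma. ∎
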